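# NEAR-OPTIMAL RANDOM-WALK DECENTRALIZED LEARNING WITHOUT SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random-walk optimizers train a model by passing it between neighboring clients, and they save communication by making $K$ updates per visit. Their non-convex guarantees rely on smoothness, which fails for ReLU networks. We remove this assumption and determine how much local updates can save. For Lipschitz losses, we find a $(\rho,\varepsilon)$-stationary point in $\tilde O\big(\frac{\Delta}{\rho\varepsilon^3}(\frac{G^2}{K}+\frac{\varsigma^2}{1-\lambda})\big)$ rounds, in any dimension. Here $\Delta$ is the initial gap, $G$ bounds the gradients, $\varsigma$ measures client heterogeneity, and $1-\lambda$ is the spectral gap. Seven vectors per message suffice once $K$ samples bring the local noise below $\varsigma$. We prove a lower bound that matches up to one logarithm for every lazy symmetric walk. It covers all randomized algorithms, even with exact gradients and unlimited messages. For smooth losses, our theorem gives the leading $1/\sqrt{KT}$ rate over $T$ rounds that was previously claimed for Localized SAM.

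## 1 INTRODUCTION

Decentralized learning lets clients train a common model without pooling their data or trusting a server. Gossip methods do so by repeated averaging across the network. Random-walk methods need only one active client at a time, which updates the model and hands it to a neighbor (Johansson et al., 2010; Mao et al., 2020; Sun et al., 2022).

Communication can be reduced further by making several updates per visit (Triastcyn et al., 2022). Our starting point is the Localized SAM paper (Anonymous), referred to as [LS]. Its Theorem 3.7 and Corollary 3.8 state an $O(1/\sqrt{KT})$ bound on the average squared gradient after $T$ rounds of $K$ updates. They assume smoothness, bounded gradients and bounded heterogeneity.

Two problems remain. First, the bound does not hold for that algorithm as stated (Appendix A.3). Second, smoothness excludes the ReLU networks on which the method is used, and it is hard to remove. The model depends on the recently visited clients, so the active client's gradient is biased. The usual argument compares it with a gradient at an older model. Without smoothness, gradients at nearby points need not be close.

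We instead measure this bias and cancel it. Our contributions are as follows.

- We give a random-walk optimizer with local updates and a dimension-free guarantee for non-smooth non-convex losses. Combining known tools gives a cost proportional to $G^2/(1-\lambda)$. We reduce it to $G^2/K+\varsigma^2/(1-\lambda)$.
- We show that only the variation of the heterogeneity over distance $\rho$ matters in the leading term. The leading rate claimed in [LS] follows as the smooth special case.
- We prove that both terms are necessary on each fixed network. Without smoothness, no number of local updates removes the network from the leading term.

## 2 RELATED WORKS

With $n$ clients, the problem is

$$\min_{w\in\mathbb R^d}\ \mathcal L(w)=\frac1n\sum_{i=1}^n\mathcal L_i(w),\qquad \mathcal L_i(w)=\mathbb E_{\xi_i}\ell(w;\xi_i).$$

The active client $i_t$ follows a Markov chain with symmetric transition matrix $P$, independently of the data. The eigenvalues of $P$ are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$, and $\lambda=\max(\lambda_2,|\lambda_n|)$. Lazy walks have $\lambda=\lambda_2$.

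For smooth losses, Markov-chain SGD has been analyzed by Dorfman & Levy (2022), Even (2023) and Beznosikov et al. (2023). Variance reduction gives faster rates (Even, 2023; Powell & Lyu, 2024; Peng, 2026), but needs smooth losses or smooth surrogate errors. Duchi et al. (2012) treat non-smooth convex losses.

For general Lipschitz functions, we use the criterion of Goldstein (1977) and Zhang et al. (2020):

$$\|\nabla\mathcal L(w)\|_\rho=\inf\big\{\|g\|:\ g\in\operatorname{conv}\{\nabla\mathcal L(y):\|y-w\|\le\rho\}\big\},$$

where $y$ ranges over points of differentiability. A point is $(\rho,\varepsilon)$-stationary if this quantity is at most $\varepsilon$. On one machine, $\tilde O(G^2\Delta/(\rho\varepsilon^3))$ exact queries suffice (Zhang et al., 2020; Davis et al., 2022). The online-to-non-convex conversion of Cutkosky et al. (2023), our closest predecessor, attains this order with independent noisy gradients and is optimal for noisy oracles.

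Decentralized non-smooth methods are given by Sahinoglu & Shahrampour (2024) and Wan et al. (2026), in the gossip setting. We know of no earlier bound for a single walk on this function class in which heterogeneity replaces the Lipschitz constant, and of no matching network lower bound.

## 3 RANDOM-WALK DECENTRALIZED LEARNING WITHOUT SMOOTHNESS

The method of Cutkosky et al. (2023) can be run on a walk by waiting a mixing time $\tau$ between updates. This takes $O(\tau G^2\Delta/(\rho\varepsilon^3))$ rounds. Mini-batching while waiting reduces the noise, but not the part of $G$ that comes from the Lipschitz constant. To reduce that part, the model has to keep moving while the walk mixes.

### 3.1 Proposed Method

Following Cutkosky et al. (2023), the model moves by a clipped momentum $u$, and gradients are taken at random points along each move. We add two mechanisms.

*Delayed probes.* A few query points are carried for $\tau$ rounds and evaluated again by the client that is then active. The difference between the two evaluations estimates the bias. Apart from sampling noise, its size is of order $\varsigma$, however large $G$ is.

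*A slow momentum.* The correction arrives late, and $u$ changes quickly. Applying the correction to $u$ would leave a term $\tau G\varsigma$ in the analysis. We apply it to a second vector $v$, tied to $u$ by a quadratic penalty that absorbs this term.

The coupling has the form of elastic averaging (Zhang et al., 2015). Separating frequent from infrequent oracle calls is the idea of gradient sliding (Lan, 2016).

In Algorithm 1, $\Pi$ projects onto the ball of radius $D$ about the origin, and $\hat\nabla_i(y)$ is the mean of $K$ fresh gradients of client $i$ at $y$. A block has $\tau$ rounds and $m=K\tau$ steps, and $\alpha=1/(4m)$.

**Algorithm 1** Probe-corrected random-walk optimizer.

```
 1: Input: w = w₀ and parameters η, D, r, τ, K, b, N, J.
 2: for epoch j = 1 to J do
 3:   set w⁽ʲ⁾ = w and u = v = c₀ = 0; forward the message for τ rounds
 4:   for block a = 1 to N do
 5:     set c_a = 0; mark b distinct rounds of the block uniformly at
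        random, and one uniformly random step in each of them
 6:     for each of the τ rounds, with active client i, do
 7:       if a probe y was stored τ rounds ago in this epoch:
              add ∇̂_i(y)/b to c_{a−1} and discard y
 8:       for K steps do
 9:         draw θ uniform on [0,1] and ζ uniform on the ball of radius r
10:         y = w + θu + ζ;   g = ∇ℓ(y; ξ_i) with a fresh sample
11:         if the step is marked: store y and subtract ∇̂_i(y)/b from c_a
12:         κ = m·c_{a−1} at the last step of the block, otherwise κ = 0
13:         (w,u,v) ← (w + u, Π(u − ηg − α(u−v)), Π(v − ηκ + α(u−v)))
14:       transmit w, u, v, c_{a−1}, c_a and the stored probes
15:   discard the remaining probes
16: Output: ŵ = w⁽ʲ⁾ for a uniformly random j.
```

The *calibrated* version adds control variates, as in SCAFFOLD (Karimireddy et al., 2020). Before line 3, the walk carries a point $y^\circ=w+\zeta$ until every client has been visited $b$ times. Client $i$ stores the mean $\hat g_i$ of $bK$ gradients at $y^\circ$, and the message accumulates $\hat g=\frac1n\sum_i\hat g_i$. During the epoch, client $i$ adds $\hat g-\hat g_i$ to all its gradients.

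### 3.2 Communication Cost

A round uses at most $3K$ gradients. A message has at most $2b+5$ vectors and $O(b)$ counters, with one more vector under calibration. Table 1 compares the costs per model update.

Table 1: Vectors transmitted per model update.

| SGD / Walkman | Adam (Sun et al., 2022) | Localized SAM | Algorithm 1, $b=1$ |
|---|---|---|---|
| $1$ | $3$ | $1/K$ | $7/K$ |

### 3.3 Convergence Analysis

The conditions on gradients below need only hold outside a fixed Lebesgue-null set.

**Assumption 3.1** (Lower-bounded loss). $\mathcal L(w_0)-\inf\mathcal L\le\Delta$.

**Assumption 3.2** (Bounded moments). Each $\mathcal L_i$ is Lipschitz. The gradient $\nabla\ell(w;\xi_i)$ has mean $\nabla\mathcal L_i(w)$, second moment at most $G_i^2$, and variance at most $\sigma_i^2\le G_i^2$.

**Assumption 3.3** (Bounded heterogeneity). $\|\nabla\mathcal L_i(w)-\nabla\mathcal L(w)\|\le\varsigma_i$.

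**Assumption 3.4** (Bounded local variation of heterogeneity). Whenever $\|w-w'\|\le\rho$, we have $\|\nabla(\mathcal L_i-\mathcal L)(w)-\nabla(\mathcal L_i-\mathcal L)(w')\|\le\varsigma_i$.

Write $G^2,\sigma_l^2,\varsigma^2$ for the averages of $G_i^2,\sigma_i^2,\varsigma_i^2$ over the clients. Assumptions 3.1–3.3 are weaker than those of [LS]. Assumption 3.3 implies Assumption 3.4 with $2\varsigma_i$.

Set

$$\delta=\frac{\varepsilon}{12(G+\varsigma)},\qquad \tau=\Big\lceil\frac{\ln(n/\delta)}{1-\lambda}\Big\rceil.$$

For an integer $1\le b\le\tau$, let $\omega^2=\varsigma^2+\sigma_l^2/(bK)$ and $\Gamma^2=G^2+m\omega^2$. With a large universal constant $C_0$, choose

$$N=\Big\lceil\frac{C_0\Gamma^2}{m\varepsilon^2}\Big\rceil,\quad S=Nm,\quad D=\frac{\rho}{2S},\quad \eta=\frac{D}{\Gamma\sqrt S},\quad r=\min\Big(\frac\rho4,\frac\Delta G\Big),\quad J=\Big\lceil\frac{16\Delta}{\rho\varepsilon}\Big\rceil.$$

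Let $t_{\rm cov}$ be the worst-case expected number of rounds needed to visit all clients.

**Theorem 3.5.** *Let Assumptions 3.1 and 3.2 hold, and let $0<\varepsilon\le\min(\varsigma,\Delta/\rho)$.*

*(i) Under Assumption 3.3, Algorithm 1 achieves $\mathbb E\|\nabla\mathcal L(\hat w)\|_\rho\le\varepsilon$ in*

$$T=O\left(\frac{\Delta}{\rho\varepsilon^3}\Big(\frac{G^2}{K}+\tau\varsigma^2+\frac{\tau\sigma_l^2}{bK}\Big)\right)\tag{1}$$

*rounds, from any initial client.*

*(ii) Under Assumption 3.4 instead, the calibrated version achieves the same guarantee with $O(b\,t_{\rm cov}\Delta/(\rho\varepsilon))$ additional rounds in expectation.*

All hidden constants are universal. The proofs appear in Appendix A. The last term of (1) is dominated by the others once $b\ge\min(\tau,\sigma_l^2/(K\varsigma^2))$. In particular, $b=1$ suffices when $K\ge\sigma_l^2/\varsigma^2$.

For smooth losses, Assumption 3.4 holds with $\varsigma$ proportional to $\rho$. This gives the following result.

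**Corollary 3.6.** *Let Assumptions 3.1 and 3.2 hold, let each $\mathcal L_i$ be $M$-smooth, and let $\varepsilon^2\le M\Delta$. With $\rho=\varepsilon/M$, the calibrated version achieves $\mathbb E\|\nabla\mathcal L(\hat w)\|\le2\varepsilon$ in an expected number of rounds*

$$O\left(\frac{M\Delta(G^2+\tau\sigma_l^2/b)}{K\varepsilon^4}+\frac{M\Delta(\tau+b\,t_{\rm cov})}{\varepsilon^2}\right).$$

The leading term corresponds to $\varepsilon^2$ of order $1/\sqrt{KT}$, as claimed in [LS], although we bound the first moment of the gradient norm. Corollary 3.8 of [LS] has the network factor $\sqrt n/(1-\lambda)$ at this order. Ours is $\sqrt\tau$ for $b=1$ and is constant for $b=\tau$. We do not claim that this special case beats variance reduction for smooth losses.

## 4 LOWER BOUND FOR EVERY COMMUNICATION NETWORK

We now allow any randomized algorithm that makes at most $K$ adaptive queries per round. A query at $w$ returns the exact value and gradient of the active client's loss. The algorithm may remember everything, know the whole walk in advance, and output any point. The initial client is uniform, and $w_0=0$.

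**Theorem 4.1.** *There is a universal $c>0$ with the following property. Fix any $P$ as in Section 2 with $n\ge2$, any $K\ge1$, $\Delta,\rho>0$ and $0<\varsigma\le G$. Suppose that*

$$0<\varepsilon\le c\min\Big(\frac{\varsigma}{\sqrt n},\frac\Delta\rho,\frac{\varsigma^2\rho}{n\Delta}\Big),\qquad T\le\frac{c\,\Delta}{\rho\varepsilon^3}\Big(\frac{G^2}{K}+\frac{\varsigma^2}{1-\lambda_2}\Big).$$

*In sufficiently large dimension, every $T$-round algorithm has $\mathbb E\|\nabla\mathcal L(\hat w)\|_\rho\ge2\varepsilon$ on some differentiable losses satisfying Assumptions 3.1–3.3 with $\sigma_l=0$.*

Hence, for every lazy walk and all small $\varepsilon$, the optimal number of rounds is

$$\frac{\Delta}{\rho\varepsilon^3}\Big(\frac{G^2}{K}+\frac{\varsigma^2}{1-\lambda}\Big)$$

up to a factor $O(\log(nG/\varepsilon))$. Local updates give a linear speedup until $K\approx(1-\lambda)G^2/\varsigma^2$, and no further speedup after that. The bracket is of order $G^2/K+n^2\varsigma^2$ on a ring and $G^2/K+\varsigma^2$ on an expander.

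The proof also shows that one machine needs $\Omega(G^2\Delta/(\rho\varepsilon^3))$ queries with exact gradients, whereas the lower bound of Cutkosky et al. (2023) uses noise.

Several ingredients are borrowed:

- chain functions, gates and random rotations (Carmon et al., 2020; Arjevani et al., 2023);
- alternating a chain between two parties (Arjevani & Shamir, 2015);
- the truncation argument relating spectral gap to capacity (Maz'ya, 2011).

What we add is a perturbation of tiny amplitude that hides coordinates, preserves a descent direction, and can be split between two groups of clients.

## 5 CONCLUSION

We determined, up to a logarithm, the round complexity of random-walk learning with local updates for Lipschitz non-convex losses. Local computation pays for the roughness that the clients share, and communication pays for the roughness in which they differ. Compared with Localized SAM, our method sends larger messages, needs bounds on the problem constants, and uses neither preconditioning nor SAM steps. We have not evaluated it empirically.

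## REFERENCES

Anonymous. Communication-efficient random-walk optimizer for decentralized learning. Manuscript under review. [LS]

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

A. Beznosikov et al. First order methods with Markovian noise: from acceleration to variational inequalities. *NeurIPS*, 2023.

A. Bovier and F. den Hollander. *Metastability: A Potential-Theoretic Approach*. Springer, 2015.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

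D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. *NeurIPS*, 2022.

R. Dorfman and K. Levy. Adapting to mixing time in stochastic optimization with Markovian data. *ICML*, 2022.

J. Duchi, A. Agarwal, M. Johansson, and M. Jordan. Ergodic mirror descent. *SIAM Journal on Optimization*, 2012.

M. Even. Stochastic gradient descent under Markovian sampling schemes. *ICML*, 2023.

A. Goldstein. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 1977.

B. Johansson, M. Rabi, and M. Johansson. A randomized incremental subgradient method for distributed optimization in networked systems. *SIAM Journal on Optimization*, 2010.

S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

G. Lan. Gradient sliding for composite optimization. *Mathematical Programming*, 2016.

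X. Mao et al. Walkman: A communication-efficient random-walk algorithm for decentralized optimization. *IEEE Transactions on Signal Processing*, 2020.

V. Maz'ya. *Sobolev Spaces*, 2nd edition. Springer, 2011.

Z. Peng. Variance-reduced conditional gradient methods under Markovian sampling for nonconvex composite optimization. arXiv:2607.25785, 2026.

W. Powell and H. Lyu. Stochastic optimization with arbitrary recurrent data sampling. *ICML*, 2024.

E. Sahinoglu and S. Shahrampour. An online optimization perspective on first-order and zero-order decentralized nonsmooth nonconvex stochastic optimization. *ICML*, 2024.

T. Sun, D. Li, and B. Wang. Adaptive random walk gradient descent for decentralized optimization. *ICML*, 2022.

A. Triastcyn, M. Reisser, and C. Louizos. Decentralized learning with random walks and communication-efficient adaptive optimization. *NeurIPS Workshop on Federated Learning*, 2022.

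Y. Wan, L. Xue, H. Bai, T. Wei, and M. Song. Dimension-free decentralized nonsmooth nonconvex stochastic optimization. arXiv:2610.05789, 2026.

J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

S. Zhang, A. Choromanska, and Y. LeCun. Deep learning with elastic averaging SGD. *NeurIPS*, 2015.

## A PROOFS

The letter $C$ denotes universal constants. Auxiliary notation is local to each subsection.

### A.1 Upper bound

Fix an epoch and condition on the history before its line 3. Number its steps $s=1,\dots,S$. Let $I_a$ be the set of steps in block $a$, and let $i(s)$ be the client at step $s$. Let $\mathcal F_a$ contain everything drawn before block $a$.

Each $y_s$ has a density, so it almost surely avoids the exceptional null set. Also $\|y_s-w_1\|\le SD+r\le3\rho/4$. Define

$$h_s=\nabla\mathcal L(y_s)-\nabla\mathcal L_{i(s)}(y_s),\qquad \bar h_a=\frac1m\sum_{s\in I_a}h_s.$$

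For $1\le a<N$, $c_a$ denotes the completed correction, which is $\mathcal F_{a+2}$-measurable. The next two lemmas use Assumptions 3.2 and 3.3 only within distance $3\rho/4$ of $w_1$.

**Lemma A.1.** *We have $\mathbb E\|g_s\|^2\le2G^2$ and $\mathbb E\|h_s\|^2\le2\varsigma^2$. For $1\le a<N$,*

$$\mathbb E\|c_a\|^2\le12\omega^2,\qquad \|\mathbb E[c_a-\bar h_a\mid\mathcal F_a]\|\le\delta\varsigma.$$

*Proof.* Symmetry gives $|(P^t)_{ij}-1/n|\le\lambda^t\le\delta/n$ for $t\ge\tau$. After line 3, each client is therefore active in a given round with probability at most $2/n$. This proves the first two bounds.

Let $i'(s)$ be the client active $\tau$ rounds after step $s$, and put $h'_s=\nabla\mathcal L_{i'(s)}(y_s)-\nabla\mathcal L(y_s)$. Then

$$c_a=\frac1b\sum_{s\in I_a\text{ marked}}(h_s+h'_s)+\nu_a,$$

where $bK\nu_a$ is a signed sum of $2bK$ sampling errors. These errors are martingale differences, so $\mathbb E[\nu_a\mid\mathcal F_a]=0$ and $\mathbb E\|\nu_a\|^2\le4\sigma_l^2/(bK)$.

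The marks of block $a$ do not affect the iterates until block $a+1$ ends. They are thus independent of $\mathcal F_a$, the walk and $(y_s)_{s\in I_a}$ jointly. Each step is marked with probability $b/m$. Jensen's and Minkowski's inequalities give

$$(\mathbb E\|c_a\|^2)^{1/2}\le2\sqrt2\,\varsigma+2\sigma_l/\sqrt{bK}\le\sqrt{12}\,\omega.$$

The same independence gives $\mathbb E[c_a-\bar h_a\mid\mathcal F_a]=\frac1m\sum_{s\in I_a}\mathbb E[h'_s\mid\mathcal F_a]$. Given the history through step $s$, the mean of $h'_s$ is

$$\sum_j\big((P^\tau)_{i(s)j}-1/n\big)\nabla(\mathcal L_j-\mathcal L)(y_s).$$

Its norm is at most $\frac\delta n\sum_j\varsigma_j\le\delta\varsigma$. □

Let $\tilde{\mathcal L}(w)=\mathbb E_\zeta\mathcal L(w+\zeta)$. This function is continuously differentiable, with gradient $\mathbb E_\zeta\nabla\mathcal L(w+\zeta)$.

**Lemma A.2.** *For every $\eta>0$,*

$$\mathbb E\tilde{\mathcal L}(w_{S+1})-\tilde{\mathcal L}(w_1)+DS\|\nabla\mathcal L(w_1)\|_\rho\le C\Big(\frac{D^2}\eta+\eta S\Gamma^2\Big)+2DS\delta\varsigma.$$

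*Proof.* Integrating over $\theta$ and $\zeta$, and using the unbiasedness of the samples, gives

$$\mathbb E\tilde{\mathcal L}(w_{S+1})-\tilde{\mathcal L}(w_1)=\mathbb E\sum_s\langle\nabla\mathcal L(y_s),u_s\rangle=\mathbb E\sum_s\langle g_s+h_s,u_s\rangle.\tag{2}$$

*Step 1: regret.* Put $e_s=u_s-v_s$. For $\|z\|\le D$, let $\Phi_s=\|u_s-z\|^2+\|v_s-z\|^2$. Since projection is non-expansive,

$$\Phi_{s+1}\le\Phi_s-2\eta\langle g_s,u_s-z\rangle-2\eta\langle\kappa_s,v_s-z\rangle-(2\alpha-4\alpha^2)\|e_s\|^2+2\eta^2(\|g_s\|^2+\|\kappa_s\|^2).$$

Here $2\alpha-4\alpha^2\ge\alpha$. Let $W=\sum_s(g_s+\kappa_s)$. The inequality holds pathwise for all $z$, so we may choose $z$ with $\langle W,z\rangle=-D\|W\|$. Summing over $s$ yields

$$D\|W\|+\sum_s\langle g_s,u_s\rangle+m\sum_{a<N}\langle c_a,v_{(a+1)m}\rangle+\frac{\sum_s\|e_s\|^2}{8\eta m}\le\frac{D^2}\eta+\eta\sum_s\|g_s\|^2+\eta m^2\sum_{a<N}\|c_a\|^2.\tag{3}$$

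*Step 2: delay.* For $a<N$, let $\bar v_a=v_{(a-1)m+1}$, which is $\mathcal F_a$-measurable. Let $R_a=\max_{s\in I_a\cup I_{a+1}}\|v_s-\bar v_a\|$. The update rule gives

$$R_a\le\alpha\sum_{s\in I_a\cup I_{a+1}}\|e_s\|+\eta m\|c_{a-1}\|.$$

By Cauchy–Schwarz,

$$m\sum_{a<N}R_a^2\le\frac12\sum_s\|e_s\|^2+2\eta^2m^3\sum_{a<N}\|c_a\|^2.\tag{4}$$

Adding and subtracting $\bar v_a$ gives

$$\sum_{s\in I_a}\langle h_s,u_s\rangle-m\langle c_a,v_{(a+1)m}\rangle\le\sum_{s\in I_a}\|h_s\|(\|e_s\|+R_a)+m\|c_a\|R_a+m\langle\bar h_a-c_a,\bar v_a\rangle.$$

The last term has expectation at most $mD\delta\varsigma$. To the other products, apply $xy\le8\eta m x^2+y^2/(32\eta m)$ and then (4). Their sum over $a<N$ is at most

$$\frac{\sum_s\|e_s\|^2}{16\eta m}+16\eta m\sum_s\|h_s\|^2+9\eta m^2\sum_{a<N}\|c_a\|^2.$$

The first term here is absorbed by the corresponding term in (3). The uncorrected last block contributes $\mathbb E\sum_{s\in I_N}\langle h_s,u_s\rangle\le\sqrt2\,mD\varsigma\le\sqrt2\,D\Gamma\sqrt S$. Combining these bounds with (2), (3) and Lemma A.1 gives

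$$\mathbb E\tilde{\mathcal L}(w_{S+1})-\tilde{\mathcal L}(w_1)+D\,\mathbb E\|W\|\le\frac{D^2}\eta+C\eta S\Gamma^2+\sqrt2\,D\Gamma\sqrt S+DS\delta\varsigma.\tag{5}$$

*Step 3: stationarity.* We have

$$\sum_s\nabla\mathcal L(y_s)-W=\sum_s\big(\nabla\mathcal L_{i(s)}(y_s)-g_s\big)+m\sum_{a<N}(\bar h_a-c_a)+m\bar h_N.$$

The first sum is a martingale with second moment at most $2SG^2$. The last term has expected norm at most $\sqrt2\,m\varsigma$.

In the middle sum, subtract from each $\bar h_a-c_a$ its mean given $\mathcal F_a$. This costs at most $S\delta\varsigma$. The centered terms with even $a$ are martingale differences, and so are those with odd $a$. Their total contribution has expected norm at most $Cm\omega\sqrt N\le C\Gamma\sqrt S$. Hence

$$S\|\nabla\mathcal L(w_1)\|_\rho\le\mathbb E\Big\|\sum_s\nabla\mathcal L(y_s)\Big\|\le\mathbb E\|W\|+C\Gamma\sqrt S+S\delta\varsigma.$$

Insert this in (5), and use $2D\Gamma\sqrt S\le D^2/\eta+\eta S\Gamma^2$. □

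*Proof of Theorem 3.5.* (i) The function $\mathcal L$ is $G$-Lipschitz, so $\tilde{\mathcal L}(w_0)-\inf\tilde{\mathcal L}\le\Delta+Gr\le2\Delta$. Sum Lemma A.2 over the epochs and divide by $JDS=J\rho/2$:

$$\mathbb E\|\nabla\mathcal L(\hat w)\|_\rho\le\frac{4\Delta}{\rho J}+\frac{C\Gamma}{\sqrt S}+3\delta\omega.\tag{6}$$

Since $\omega\le G+\varsigma$, the three terms are at most $\varepsilon/4$, $\varepsilon/2$ and $\varepsilon/4$ for large $C_0$. The number of rounds is $J(N+1)\tau$. The condition on $\varepsilon$ absorbs both ceilings, so this is $O(\Delta\Gamma^2/(K\rho\varepsilon^3))$, which is (1).

(ii) Calibration ends at a stopping time and takes at most $b\,t_{\rm cov}$ rounds in expectation. Condition on its outcome. The shifted losses $\mathcal L_i+\langle\hat g-\hat g_i,\cdot\rangle$ still average to $\mathcal L$.

Put $\epsilon_i=\hat g_i-\nabla\mathcal L_i(y^\circ)$, with client average $\bar\epsilon$. Every point within $3\rho/4$ of $w_1$ is within $\rho$ of $y^\circ$. On this ball, the shifted losses satisfy Assumptions 3.2 and 3.3 with the same $\sigma_i$ and with

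$$G'_i=G_i+\|\hat g_i-\hat g\|,\qquad\varsigma'_i=\varsigma_i+\|\epsilon_i-\bar\epsilon\|.$$

Averaging over the calibration gives $\mathbb EG'^2\le4G^2$ and $\mathbb E\varsigma'^2\le2\omega^2$, and therefore $\mathbb E\Gamma'^2\le4\Gamma^2$. Apply Lemma A.2 with the primed constants and take expectations. This gives (6) again. □

*Proof of Corollary 3.6.* Assumption 3.4 holds with $\varsigma_i=2M\rho=2\varepsilon$. Also $\|\nabla\mathcal L(w)\|\le\|\nabla\mathcal L(w)\|_\rho+M\rho$. Apply Theorem 3.5(ii). □

### A.2 Lower bound

Let $k$ be a positive multiple of 16, and let $\gamma=1/(100k^2)$. Write $\operatorname{clip}(t;a,b)$ for the projection of $t$ onto $[a,b]$, and $[t]=\operatorname{clip}(t;0,1)$. For a vector $z$, let $\bar z$ be the mean of its coordinates, and let $z^{(p)}$ be $z$ with all coordinates after the $p$th set to zero. We use the fact that the gradient of a Lipschitz function vanishes almost everywhere on its zero set.

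We first build an approximation of the mean that reveals coordinates one at a time. For $z\in\mathbb R^k$, define

$$\mu_k=z_k,\qquad\mu_l=\operatorname{clip}(z_l;\mu_{l+1}-4\gamma,\mu_{l+1}+4\gamma)\quad(l<k),$$

$$q(z)=\frac1k\sum_{l=1}^k\big(z_l-\operatorname{clip}(z_l-\mu_1;-4k\gamma,4k\gamma)\big).$$

**Lemma A.3.**

*(a) The function $q$ is 1-Lipschitz in the maximum norm, and $|q(z)-\bar z|\le4k\gamma$.*

*(b) Suppose that $|z_k|<1$, and that $v\in\{0,1\}^k$ has $v_l=1$ whenever $z_l\le2$. Then $q(z)-\bar z$ is unchanged when $z$ is replaced by $z+tv$ with $|t|$ small.*

*(c) There are 11-Lipschitz functions $q^A,q^B$ with average $q$ and with $|q^X-q|\le2\gamma$ for $X\in\{A,B\}$. If $p\le k-2$ and $|z_l|\le\gamma$ for all $l>p$, then $q^A(z)=q^A(z^{(p)})$ when $p\equiv0\pmod4$, and $q^B(z)=q^B(z^{(p)})$ when $p\equiv2\pmod4$.*

*Proof.* (a) Each $\mu_l$ is nondecreasing in $z$, and increases by $t$ when all coordinates increase by $t$. The same then holds for each summand of $q$. These two properties imply the Lipschitz bound. The second claim follows from the clipping.

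(b) We have $v_k=1$, and every $\mu_l$ is within $4k\gamma$ of $z_k$. By backward induction, every $\mu_l$ increases by $t$. Indeed, if $v_l=1$, all three arguments of its clip increase by $t$. If $v_l=0$, then $z_l>2$ and $\mu_l=\mu_{l+1}+4\gamma$. Each clip in the definition of $q$ therefore has an unchanged argument or remains saturated.

(c) We first observe that

$$|z_l|\le2\gamma\ \text{ for all }l>p\quad\Longrightarrow\quad q(z)=q(z^{(p+1)}).\tag{7}$$

In this case $\mu_l=z_l$ for all $l>p$, so $\mu_1$ depends only on $z_1,\dots,z_{p+1}$. Since $|\mu_l-\mu_1|\le4k\gamma$, every summand with $l>p$ equals $\mu_1$. This proves (7).

For even $p\in[0,k-2]$, put

$$t_p=\gamma^{-2}\sum_{l>p}(|z_l|-\gamma)_+^2,\qquad\beta_p=(1-t_p)_+-(1-t_{p-2})_+,$$

where the subtracted term is zero for $p=0$. The weights $\beta_p$ are nonnegative and sum to at most one. Define

$$a_p=(-1)^{p/2}\big(q(z^{(p)})-q(z)\big),\qquad\chi=\sum_p\beta_pa_p,\qquad q^A=q+\chi,\qquad q^B=q-\chi.$$

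If $t_p<1$, then $|z_l|<2\gamma$ for all $l>p$, so $|a_p|\le2\gamma$. Thus $|\chi|\le2\gamma$.

Almost everywhere, $\|\sum_p\beta_p\nabla a_p\|\le2$. To bound $\sum_pa_p\nabla\beta_p$, let $p_0$ be the first index with $t_{p_0}<1$. If there is none, the sum vanishes almost everywhere. Otherwise $\beta_{p_0}=1-t_{p_0}$, and $\beta_p=t_{p-2}-t_p$ for $p>p_0$. A coordinate $l>p_0$ occurs in at most two of these weights, and no other coordinate occurs. The $l$th entry of the sum is therefore at most $8(|z_l|-\gamma)_+/\gamma$ in absolute value, and the norm of the sum is at most $8\sqrt{t_{p_0}}\le8$. Hence $\chi$ is 10-Lipschitz.

Finally, suppose that $|z_l|\le\gamma$ for all $l>p$. Then $t_p=0$, so the weights with index at most $p$ sum to one and depend only on $z^{(p)}$. Thus $q^X=\sum_{p'\le p}\beta_{p'}(q\pm a_{p'})$. For the stated pairing of $X$ and $p$, the bracket with $p'=p$ equals $q(z^{(p)})$. Every other bracket with positive weight depends only on $z^{(p-1)}$, by (7). □

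Next we chain $H$ blocks, where $1\le H\le k$. For $x=(x_1,\dots,x_H)\in(\mathbb R^k)^H$, define

$$s_j=\frac1k\sum_l[x_{j,l}-1],\qquad\Psi_0=1,\qquad\Psi_j=[8s_j-4],$$

$$\Xi_j=\Psi_{j-1}\cdot\big[2-4\max_{j'\ge j}s_{j'}\big]\cdot\big[2-2|x_{j,k}|\big],$$

$$F(x)=\frac1k\sum_{j,l}\Big((-1-x_{j,l})_+-\Psi_{j-1}\big(2+\operatorname{clip}(x_{j,l};-2,2)\big)\Big),$$

$$f^X(x)=F(x)-\sum_j\Xi_j\big(q^X(x_j)-\bar x_j\big),\qquad f=\tfrac12(f^A+f^B).$$

Order the coordinates block by block. A *cut* is an index $(j-1)k+p$ with $p\in\{0,2,\dots,k/4-2\}$. It has type $A$ if $4\mid p$, and type $B$ otherwise. There are $Hk/8$ cuts, and their types alternate.

**Lemma A.4.**

*(a) Each $f^X$ is 47-Lipschitz, $f^X(0)=-2$, and $f\ge-4H-1$.*

*(b) If all coordinates after a cut of type $X$ have magnitude at most $\gamma$, then setting them to zero does not change $f^X$.*

*(c) If $s_H(x)<3/4$, there is a nonzero $v$ with $\|v\|\le\sqrt k$ such that, for almost every $y$ within $\sqrt k/8$ of $x$,*

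$$\langle\nabla f(y),v\rangle\le-1/16,\qquad\langle v,y\rangle\le2k^{3/2}.$$

*Proof.* (a) Each partial derivative of $F$ has magnitude at most $34/k$, so $F$ is 34-Lipschitz. Each $\Xi_j$ takes values in $[0,1]$ and is 5-Lipschitz.

At most one $\Xi_j$ is nonzero at any point. Indeed, $\Xi_j>0$ forces $s_{j'}<1/2$, and hence $\Psi_{j'}=0$, for all $j'\ge j$. The function $q^X(z)-\bar z$ is 12-Lipschitz and bounded by $5k\gamma$. The Lipschitz constant of $f^X$ is thus at most $34+12+25k\gamma\le47$. The bounds on the values follow from the definitions.

(b) Let the cut have block index $j$. All the $s_{j'}$ are unaffected by the small coordinates, and $s_{j'}\le1/4$ for $j'\ge j$. The terms of later blocks vanish, those of earlier blocks are unaffected, and $\Xi_j=\Psi_{j-1}$. The only remaining dependence is through

$$-\Psi_{j-1}\Big(\frac1k\sum_l\big(2+\operatorname{clip}(x_{j,l};-2,2)-x_{j,l}\big)+q^X(x_j)\Big).$$

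Each small coordinate contributes the constant 2 to the inner sum. Lemma A.3(c) handles $q^X$.

(c) Let $j$ be the first index with $s_j(x)<3/4$. Let $v$ be the indicator of those coordinates of block $j$ with $x_{j,l}\le2+\sqrt k$. On the ball, $\langle v,y\rangle\le k(2+9\sqrt k/8)\le2k^{3/2}$.

Each $s_{j'}$ is $k^{-1/2}$-Lipschitz, so $\Psi_{j-1}(y)=1$ and $s_j(y)<7/8$. More than $k/8$ coordinates of block $j$ therefore have $y_{j,l}<2$. Each lies in the support of $v$ and has $\partial_{j,l}F\le-1/k$. Since $F$ is nonincreasing in every coordinate, $\langle\nabla F(y),v\rangle\le-1/8$.

Wherever $\Xi_j(y)>0$, Lemma A.3(b) shows that $q(y_j)-\bar y_j$ has zero derivative along $v$. The corresponding factors of other blocks do not involve block $j$. So only the derivative of the single nonzero $\Xi_{j'}$ contributes, and its contribution is at most $4k\gamma\cdot5\sqrt k\le1/16$. □

A *schedule* specifies which of two functions each query addresses. A *run* is a maximal sequence of consecutive queries to the same function.

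**Lemma A.5.** *There are universal $c_1,c_2>0$ with the following property. Let $Q\ge1$ and $\varepsilon\le c_1\min(\Lambda,\Delta/\rho,\Lambda^2\rho/\Delta)$. In sufficiently large dimension, there is a random pair of differentiable $\Lambda$-Lipschitz functions $\phi^A,\phi^B$ whose average $\phi$ has $\phi(0)-\inf\phi\le\Delta$. Any algorithm following a fixed schedule with at most $Q$ queries and at most $2+c_2\Lambda^2\Delta/(\rho\varepsilon^3)$ runs has $\|\nabla\phi(\hat w)\|_\rho\ge4\varepsilon$ with probability at least $3/4$.*

*Proof.* *Embedding.* Convolve $f^X$ with a smooth probability density supported in the ball of radius $\gamma/4$, and call the result $\tilde f^X$. Suppose that all coordinates after a cut of type $X$ have magnitude at most $\gamma/2$. By Lemma A.4(b), the value and gradient of $\tilde f^X$ do not depend on those coordinates, and the gradient vanishes in them. The conclusion of Lemma A.4(c) holds for the average $\tilde f$ at every $y$ within $\sqrt k/10$ of $x$.

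Let $U\in\mathbb R^{d\times Hk}$ have uniformly random orthonormal columns, and let $R=10^5k^{3/2}$. Take a smooth function $\vartheta$ with values in $[0,1]$ and $|\vartheta'|\le2$, equal to 1 on $[0,2]$ and to 0 on $[3,\infty)$. Put

$$\hat f^X(w)=\vartheta(\|w\|/R)\,\tilde f^X(U^\top w)+1000\sqrt{R^2+\|w\|^2}.$$

The first term is 400-Lipschitz, so $\hat f^X$ is 1400-Lipschitz. The average $\hat f$ satisfies $\hat f(0)-\inf\hat f\le5H$. We claim that

$$\|w\|\ge R\ \text{ or }\ s_H(U^\top w)<3/4\quad\Longrightarrow\quad\|\nabla\hat f(w)\|_{\sqrt k/10}\ge\frac1{25\sqrt k}.\tag{8}$$

If $\|w\|\ge R$, the derivative along $w/\|w\|$ is at least $500-400$ throughout the ball of radius $\sqrt k/10$ about $w$. Otherwise $\vartheta=1$ on that ball, and the derivative along $Uv$ is at most $-1/16+2000k^{3/2}/R\le-1/25$. Both bounds pass to convex combinations of gradients, which proves (8).

*Hiding.* Fix the algorithm's random bits and a schedule with at most $Hk/8-1$ runs. Assign increasing cuts to the runs, each of the type being queried. Treat the output as one more query, and assign it the last cut.

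Consider an ideal execution in which each query is answered with the columns of $U$ after its cut replaced by zero. Each query $w$ then depends only on the columns up to its cut. Given these, any later column $u$ is uniform on a sphere in a subspace of dimension at least $d-Hk$. If $\|w\|\le3R$, Chebyshev's inequality gives

$$\Pr\big(|\langle u,w\rangle|>\gamma/2\big)\le\frac{36R^2}{\gamma^2(d-Hk)}.$$

There are at most $(Q+1)Hk$ such events. For large $d$, none occurs with probability at least $3/4$.

In that case every ideal answer is the true answer, since answers at $\|w\|>3R$ do not involve $U$ at all. By induction, the true execution equals the ideal one. Its output has $\|\hat w\|>3R$ or $s_H(U^\top\hat w)\le1/4$, so (8) applies.

*Scaling.* Let $k$ be the largest multiple of 16 with $\sqrt k\le\Lambda/(140000\,\varepsilon)$. Put

$$a=\frac{10\rho}{\sqrt k},\qquad\phi^X(w)=\frac{\Lambda a}{1400}\hat f^X(w/a),\qquad H=\Big\lfloor\frac{280\Delta}{\Lambda a}\Big\rfloor.$$

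For small $c_1$, we have $k=\Theta(\Lambda^2/\varepsilon^2)$, $H=\Theta(\Delta/(\rho\varepsilon))$, $k\ge48$ and $1\le H\le k$. The Lipschitz and gap bounds follow. The bound in (8) becomes at least $4\varepsilon$ at radius $\rho$. Finally, $Hk/8-1\ge2+Hk/16$ gives the stated number of runs. □

It remains to place the two functions on the network. Let $\pi$ be the uniform distribution, and let $\mathcal E(\psi)=\frac1{2n}\sum_{i,j}P_{ij}(\psi_i-\psi_j)^2$. For disjoint nonempty sets $A,B$ of clients, the Dirichlet principle (Bovier & den Hollander, 2015, Chapter 7) states that

$$\operatorname{cap}(A,B):=\sum_{i\in A}\pi_i\Pr\nolimits_i(\text{hit }B\text{ before returning to }A)=\min\{\mathcal E(\psi):\psi|_A=1,\ \psi|_B=0\}.$$

**Lemma A.6.** *There are disjoint nonempty sets $A,B$ with $\pi(B)\ge1/2$ and $\operatorname{cap}(A,B)\le16(1-\lambda_2)\pi(A)$.*

*Proof.* Subtract a median from an eigenvector for $\lambda_2$. This preserves its energy and does not decrease its $L^2(\pi)$ norm. The energies of the positive and negative parts sum to at most the total energy. One of these parts, $\psi\ne0$, therefore satisfies $\mathcal E(\psi)\le(1-\lambda_2)\|\psi\|_\pi^2$. Its zero set $B$ has $\pi(B)\ge1/2$.

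For $l\in\mathbb Z$, let $\psi^l=[2^{-l}\psi-1]$ and $A_l=\{\psi\ge2^{l+1}\}$. The functions $2^l\psi^l$ are nondecreasing in $\psi$ and sum to $\psi$. Hence $\sum_l4^l\mathcal E(\psi^l)\le\mathcal E(\psi)$. Also $\sum_l4^l\pi(A_l)\ge\|\psi\|_\pi^2/16$.

Some nonempty $A_l$ thus has $\mathcal E(\psi^l)\le16(1-\lambda_2)\pi(A_l)$. Since $\psi^l$ equals 1 on $A_l$ and 0 on $B$, the Dirichlet principle finishes the proof. □

*Proof of Theorem 4.1.* It suffices to treat the larger of the two terms. Take $Q=2KT+1$.

For the term $G^2/K$, apply Lemma A.5 with $\Lambda=G$, and give every client the loss $\phi$. A query to $\phi$ can be simulated by one query to each of $\phi^A$ and $\phi^B$. There are at most $2KT$ runs, which is within the lemma's limit for small $c$.

For the network term, take $A,B$ from Lemma A.6. Apply Lemma A.5 with $\Lambda^2=\varsigma^2\pi(A)/2\ge\varsigma^2/(2n)$, and set

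$$\mathcal L_i=\frac{\phi^A}{2\pi(A)}\ \ (i\in A),\qquad\mathcal L_i=\frac{\phi^B}{2\pi(B)}\ \ (i\in B),\qquad\mathcal L_i=0\ \text{ otherwise}.$$

Then $\mathcal L=\phi$. The clients' Lipschitz constants $G_i$ have mean square at most $\Lambda^2/(2\pi(A))\le G^2$. The constants $\varsigma_i=G_i+\Lambda$ have mean square at most $2\Lambda^2/\pi(A)=\varsigma^2$.

Identify each crossing from $A$ to $B$ with its last visit to $A$. By stationarity, the expected number of crossings in $T$ rounds is at most $T\operatorname{cap}(A,B)$. Queries outside $A\cup B$ carry no information. By Markov's inequality, with probability at least $3/4$ the other queries form at most

$$2+8T\operatorname{cap}(A,B)\le2+256\,T(1-\lambda_2)\Lambda^2/\varsigma^2$$

runs. For small $c$, this is within the limit of Lemma A.5. We apply that lemma conditionally on the walk, padding each round to exactly $K$ queries.

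In both cases, $\|\nabla\mathcal L(\hat w)\|_\rho\ge4\varepsilon$ with probability at least $9/16$. Averaging over $U$ yields a fixed instance with expectation at least $2\varepsilon$. □

### A.3 The bound stated for Localized SAM

Give every client the one-dimensional Huber loss, whose derivative is $\operatorname{clip}(w;-1,1)$, and start at $w_0=2\sqrt n+1$. All assumptions of [LS] hold.

While $w\ge1$, every SAM gradient equals 1, so the $j$th update made by a client has length at most $\eta/\sqrt j$. If client $i$ makes $N_i$ updates, the total movement is at most $2\eta\sum_i\sqrt{N_i}\le2\eta\sqrt{nKT}$. For the prescribed $\eta=1/\sqrt{KT}$, this equals $2\sqrt n$.

Thus $w\ge1$ throughout, and the gradient never decreases. The bounds in Theorem 3.7 and Corollary 3.8 of [LS] tend to zero as $T\to\infty$, so they fail on this instance.

## B FUTURE DIRECTIONS

Our bounds differ by a factor $\log(nG/\varepsilon)$, and we do not know which side is loose. When $K<\sigma_l^2/\varsigma^2$, we reach the optimal round count by carrying several probes. Whether a constant number of vectors suffices in that regime remains open, as does attaining the same rate without knowing the problem constants.
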